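\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}{\sum_{\rm cut}}

\title{Consensus at the rate of the algebraic connectivity for alignment models with time delay and reciprocal communication failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the convergence rate of alignment models with time delay and communication failures depends on the network. The $N$ agents have the usual $1/(N-1)$ coupling, the delays are bounded but otherwise arbitrary, and every link satisfies a Persistence Excitation Condition. For the Hegselmann--Krause model on any connected undirected graph, with failures that are reciprocal on average and a positive, symmetric, locally Lipschitz influence function, we prove consensus at rate $c\lambda_2/N$. Here $\lambda_2$ is the algebraic connectivity and $c$ is independent of the graph and of $N$, so the rate has the same order as without delays and failures. The key fact is that every agent keeps an influence of order $1/N$ for all times. The result fails under any stronger scaling of the coupling. We also characterize the families of digraphs with a consensus estimate uniform in $N$, and deduce Cucker--Smale flocking estimates under additional assumptions on the data or on the influence function.
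\end{abstract}

\section{Introduction}

The Hegselmann--Krause model \cite{HK} and the Cucker--Smale model \cite{CS} describe agents that adjust their opinions, or their velocities, towards those of their neighbors. Both are intended for large populations. It is therefore important to know how the time needed for alignment depends on the size and the shape of the network.

In applications, information arrives with a delay. Transmission delays of any bounded size are known to be compatible with consensus and flocking \cite{H,RC,CP}. See also \cite{PC} for linear systems with reciprocal time-dependent weights.

Links may also fail temporarily. For symmetric failures and no delay, Bonnet and Flayac \cite{BF} proved alignment under a persistence condition on the algebraic connectivity. Their analysis uses the conservation of the mean and the monotonicity of the variance. Delays destroy both properties. Nonsymmetric failures without delay are treated in \cite{ABR}.

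Cicolani, Continelli and Pignotti \cite{CCP} considered delays, failures and non-universal interaction together. Under a Persistence Excitation Condition, they proved exponential consensus on every strongly connected digraph. Rooted digraphs and decaying excitation were added in \cite{CCP2}. If $\gamma$ is the depth of the digraph, the rate obtained in \cite{CCP} is at most of order
\[
N^{-\gamma}e^{-c\gamma^2},
\]
which is $e^{-cN^2}$ on a path. As observed there, rates independent of $N$ are available for universal interaction with symmetric failures and delays (see also \cite{Co}). There is a similar gap in discrete time. Polynomial bounds are known for switching doubly stochastic weights without delay \cite{NOOT} and for fixed weights with fixed delays \cite{TR}, whereas the general bounds for switching weights with delays are exponential in $N$ \cite{NO}.

In this paper we determine the correct order of the rate for the first-order model of \cite{CCP} on undirected graphs. Suppose that the two directions of each link work for about the same total time in each period, and that the influence function is symmetric and locally Lipschitz. Then consensus occurs at rate $c\lambda_2/N$, with $c$ independent of the graph and of $N$ (Theorem \ref{main}). This order is optimal on every graph, and on a path it is $N^{-3}$. The delays need not be small, symmetric or continuous, and the initial data need not be small. On dense graphs the symmetry assumptions can be dropped. We do not know of an earlier estimate of this order on general graphs that allows both delays and failures.

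The coupling $1/(N-1)$ is critical for this result. If it is multiplied by any factor tending to infinity, a constant delay and symmetric failures can cause an unbounded slowdown. With links of unit strength, the slowdown is exponential in $N$, however small the fixed delay (Proposition \ref{slow}).

The main step is a substitute for the conservation of the mean: the mean of a nonnegative solution can change only by a bounded factor, uniformly in time and in the network (Proposition \ref{influence}). Heuristically, an agent with $N_i$ neighbors moves at a speed of order $N_i/N$, so a delay biases the link $\{i,j\}$ by a relative amount $(N_i+N_j)/N$. These biases need not be small, and we must show that they cannot accumulate. We use a function of the level sets that is exponential in their size and is corrected by the number of edges they meet. Exponential weights attached to ranks were used by Hendrickx and Tsitsiklis \cite{HT}, with a total ratio exponential in $N$. Our use of level sets is related to the evolving sets of Morris and Peres \cite{MP}. The passage from influence bounds to a decreasing weighted variance follows an idea found in Touri and Nedi\'c \cite{TN}.

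The paper is organized as follows. Section \ref{first} contains the consensus estimate. In Section \ref{sharp} we show that the scaling and the reciprocity cannot be relaxed, and we determine the families of digraphs for which the estimate of \cite{CCP} can be made uniform in $N$. In Section \ref{second} we apply these results to the Cucker--Smale model.

\section{The first-order alignment model}\label{first}

Let $N\ge2$ and $\V=\{1,\dots,N\}$. The opinions $x_i(t)\in\R^d$ obey
\begin{equation}\label{HK}
\dot x_i(t)=\frac1{N-1}\sum_{j}\chi_{ij}\alpha_{ij}(t)\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\quad t>0.
\end{equation}
The delays $\tau_{ij}:[0,\infty)\to[0,\tau]$ are measurable, with $\tau>0$. The influence function $\psi$ is positive, bounded and continuous, and $K:=\|\psi\|_\infty$. The matrix $(\chi_{ij})$ has entries in $\{0,1\}$ and zero diagonal, and it is the adjacency matrix of a digraph $\G$. We set
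\[
\mathcal N_i:=\{j:\chi_{ij}=1\},\qquad N_i:=|\mathcal N_i|,\qquad \rho_i:=N_i/N .
\]
The weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable and satisfy the Persistence Excitation Condition:
\begin{itemize}
\item[\bf(PE)] there are $T,\tilde\alpha>0$ such that $\int_t^{t+T}\alpha_{ij}\ge\tilde\alpha$ for all $t\ge0$, whenever $\chi_{ij}=1$.
\end{itemize}
The initial data are continuous on $[-\tau,0]$ and bounded in norm by $C_0$. We define
\begin{gather*}
d(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad D_0:=\max_{i,j}\max_{r,s\in[-\tau,0]}|x_i(r)-x_j(s)|,\\
V_0:=\min_{y\in\R^d}\frac1N\sum_i\max_{s\in[-\tau,0]}|x_i(s)-y|^2\le D_0^2 .
\end{gather*}

In this section $\G$ is undirected and connected. Let $\lambda_2$ be its algebraic connectivity \cite{F} and let $\lambda:=\lambda_2/N$. Thus $\lambda$ is the best constant in
\begin{equation}\label{poinc}
\frac{\lambda}{N}\sum_i|y_i-\bar y|^2\le\frac1{2N^2}\sum_{i,j}\chi_{ij}|y_i-y_j|^2,\qquad \bar y:=\frac1N\sum_iy_i .
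\end{equation}
Testing with the indicator of a vertex gives $\lambda\le\min\{1,2\rho_i\}$ for all $i$.

We call the failures \emph{reciprocal on average} (cf.\ \cite{MH}) if:
\begin{itemize}
\item[\bf(R)] there is $L\ge0$ such that $\big|\int_{nT}^{(n+1)T}(\alpha_{ij}-\alpha_{ji})\big|\le L(\rho_i+\rho_j)$ for all integers $n\ge0$, whenever $\chi_{ij}=1$.
\end{itemize}
Symmetric failures satisfy {\bf(R)} with $L=0$. Our main result is the following.

\begin{thm}\label{main}
Let $\G$ be undirected and connected. Assume {\bf(PE)} and one of the following conditions:
\begin{itemize}
\item[(i)] {\bf(R)} holds, $\psi$ is locally Lipschitz and $\psi(y,z)=\psi(z,y)$;
\item[(ii)] $\rho_i+\rho_j\ge\rho_*>0$ whenever $\chi_{ij}=1$.
\end{itemize}
Then there are $c,C>0$, depending only on $\psi,C_0,\tau,T,\tilde\alpha$ and on $L$ or $\rho_*$, such that every solution of \eqref{HK} converges to a consensus $x_\infty$ and, for all $t\ge0$,
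\begin{equation}\label{decay}
\frac1N\sum_i|x_i(t)-x_\infty|^2\le Ce^{-2c\lambda t}V_0,\qquad d(t)\le \frac{C}{\sqrt\lambda}\,e^{-c\lambda t}D_0 .
\end{equation}
Moreover, $x_\infty=\sum_i\int_{[-\tau,0]}x_i\,d\pi_i$ for nonnegative measures $\pi_i$, possibly depending on the solution, whose masses add up to one and satisfy
\begin{equation}\label{pi}
\frac1{CN}\le\pi_i(\{0\})\le\pi_i([-\tau,0])\le\frac CN .
\end{equation}
\end{thm}

\begin{oss}
For $\psi\equiv K$, $\alpha_{ij}\equiv1$ and $\tau_{ij}\equiv0$, the exact rate is $K\lambda_2/(N-1)\le2K\lambda$. Hence the order of the rate in \eqref{decay} cannot be improved on any graph. We make no attempt to optimize $c$ and $C$, which deteriorate very quickly as $K(T+\tau)$ grows.
\end{oss}

\subsection{Preliminary lemmas}

Let $h$ be the least multiple of $T$ with $h\ge T+\tau$. Set $t_n:=nh$ and $I_n:=[t_n-\tau,t_n]$. We study the linear system
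\begin{equation}\label{lin}
\dot z_i(t)=\sum_ja_{ij}(t)\big(z_j(t-\tau_{ij}(t))-z_i(t)\big).
\end{equation}
Writing $A^n_{ij}:=\int_{t_n}^{t_{n+1}}a_{ij}$, we assume that, for some $M\ge1$,
\begin{align}
&0\le a_{ij}(t)\le \frac{M}{hN}\chi_{ij} &&\text{for all }t\ge0,\tag{A1}\\
&\int_{t_n+\tau}^{t_{n+1}}a_{ij}\ge\frac{\chi_{ij}}{MN}&&\text{for all }n\ge0,\tag{A2}\\
&|A^n_{ij}-A^n_{ji}|\le\frac MN(\rho_i+\rho_j)&&\text{for all }n\ge1.\tag{A3}
\end{align}

A \emph{history} on $I_n$ is a family $\zeta=(\zeta_i)$ of bounded Borel functions on $I_n$. With $k_i:=\sum_ja_{ij}$, the solution starting from $\zeta$ is characterized by
\begin{equation}\label{duh}
z_i(t)=e^{-\int_{t_n}^tk_i}\zeta_i(t_n)+\int_{t_n}^te^{-\int_s^tk_i}\sum_ja_{ij}(s)z_j(s-\tau_{ij}(s))\,ds .
\end{equation}
Picard iteration gives existence and uniqueness. It also shows that nonnegative histories give nonnegative solutions, even when a nonnegative forcing is added. Since constants are solutions, every solution stays in the closed convex hull of its history. By (A1), $\int_{t_n}^{t_{n+1}}k_i\le M\rho_i$.

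Let $W:=\frac MN(\chi_{ij})$. The row and column sums of $e^W$ are at most $e^M$. We will use Gronwall's lemma in the following componentwise form, for bounded $U$:
\begin{equation}\label{gron}
U(t)\le b+\frac1h\int_{t_n}^tWU(s)\,ds\ \text{ on }[t_n,t_{n+1}]\quad\Longrightarrow\quad U(t_{n+1})\le e^Wb .
\end{equation}

\begin{lem}\label{reduce}
Under the assumptions of Theorem \ref{main}, a solution of \eqref{HK} solves a system \eqref{lin} satisfying {\rm(A1)--(A3)}. The constant $M$ depends only on the quantities listed in the theorem.
\end{lem}

\begin{proof}
Let $a_{ij}(t)$ be the coefficients of \eqref{HK} along the solution. Since $|x_i(t)|\le C_0$, the values of $\psi$ are at least $\psi_0:=\min_{|y|,|z|\le C_0}\psi(y,z)$. Thus (A1) and (A2) hold if $M\ge\max\{2Kh,1/(\tilde\alpha\psi_0)\}$. In case (ii), (A3) holds if $M\ge2Kh/\rho_*$.

In case (i), let $L_\psi$ be the Lipschitz constant of $\psi$ on $\{|y|,|z|\le C_0\}$. We have $|\dot x_i|\le4KC_0\rho_i$ for $t>0$. Hence, for $n\ge1$ and $t\in[t_n,t_{n+1}]$,
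\[
\big|\psi(x_i(t),x_j(t-\tau_{ij}(t)))-\psi(x_i(t_n),x_j(t_n))\big|\le4L_\psi KC_0h(\rho_i+\rho_j).
\]
The symmetry of $\psi$ and {\bf(R)} now give
\[
(N-1)|A^n_{ij}-A^n_{ji}|\le(8L_\psi KC_0h^2+KLh/T)(\rho_i+\rho_j).\qedhere
\]
\end{proof}

\begin{defn}
For $S'\subset S\subset\V$, let $\zeta^{S,S'}$ be the scalar history equal to $\one_S$ at the right endpoint of its interval and to $\one_{S'}$ at earlier times. A \emph{cut edge} of $S$ is a pair $(i,j)$ with $i\notin S$, $j\in S$ and $\chi_{ij}=1$. For such a pair we set $s_{ij}:=\rho_i+\rho_j$. We denote by $N\eps_k$ the number of cut edges at the vertex $k$, so that $\eps_k\le\rho_k$.
\end{defn}

The next lemma describes the evolution of these histories over one period.

\begin{lem}\label{step}
Assume {\rm(A1)--(A3)}. Let $n\ge1$, let $z$ start from $\zeta^{S,S'}$ on $I_n$, and let $\Delta:=S\setminus S'$. There is $M_1\ge1$, depending only on $M$, such that the following holds.
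\begin{itemize}
\item[(a)] There are numbers $G_{ij}$, indexed by the cut edges, with
\begin{equation}\label{G}
\frac1{M_1}\le NG_{ij}\le M,\qquad A^n_{ji}\le(1+M_1s_{ij})G_{ij}\ \text{ if }j\in S',
\end{equation}
such that $u_i:=\sum_jG_{ij}\le\min\{z_i(t_{n+1}),e^{-M}\}$ for all $i\notin S$.
\item[(b)] For $j\in S$, the number $U_j:=\max_{[t_n,t_{n+1}]}(1-z_j)$ satisfies $U_j\le1-e^{-M}$ and
\begin{equation}\label{U}
U_j\le\sum_{i\notin S}A^n_{ji}+\sum_{l\in S}Z_{jl}\big(\one_\Delta(l)+M\eps_l\big).
\end{equation}
Here $Z:=We^W$ satisfies $Z_{jl}\le Me^M/N$ and $\sum_jZ_{jl}\le Me^M\rho_l$.
\end{itemize}
\end{lem}

\begin{proof}
We have $0\le z\le1$. By \eqref{duh}, $z_j\ge e^{-M\rho_j}$ on $[t_n,t_{n+1}]$ for $j\in S$. In particular, $U_j\le1-e^{-M}$.

(a) Put $\tilde A_{ij}:=A^n_{ij}$ if $j\in S'$ and $\tilde A_{ij}:=\int_{t_n+\tau}^{t_{n+1}}a_{ij}$ if $j\in\Delta$. By \eqref{duh}, $z_i(t_{n+1})\ge\sum_{j\in S}\tilde A_{ij}e^{-Ms_{ij}}$. Define
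\[
G_{ij}:=\frac{\tilde A_{ij}e^{-Ms_{ij}}}{1+Me^M\rho_i}.
\]
Since $\sum_j\tilde A_{ij}\le M\rho_i$, we get $u_i\le e^{-M}$. The first part of \eqref{G} follows from (A1) and (A2). For $j\in S'$, (A2) and (A3) give
\[
A^n_{ji}/G_{ij}\le(1+M^2s_{ij})\,e^{Ms_{ij}}(1+Me^Ms_{ij}).
\]
As $s_{ij}\le2$, this is at most $1+M_1s_{ij}$ for a suitable $M_1$.

(b) For $j\in S$ let $U_j(t):=\max_{[t_n,t]}(1-z_j)$ and $b_j:=\sum_{l\notin S'}A^n_{jl}$. Extend both vectors by zero outside $S$. The quantity $1-z_l(t-\tau_{jl}(t))$ is at most $U_l(t)$ if $l\in S'$, and at most $1$ otherwise. Hence \eqref{gron} gives $U\le b+(e^W-I)b$. For $j\in S$,
\[
b_j\le\sum_{i\notin S}A^n_{ji}+(W\one_\Delta)_j\le M\eps_j+(W\one_\Delta)_j .
\]
Since $e^W-I\le Z$ entrywise, \eqref{U} follows. The bounds on $Z=e^WW$ follow from $W_{kl}\le M/N$ and $\sum_kW_{kl}=M\rho_l$.
\end{proof}

\subsection{The influence estimate}

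Fix an integer $\bar n\ge1$. For $n\le\bar n$ and a history $\zeta$ on $I_n$, define
\[
\ell_n(\zeta):=\frac1N\sum_iz_i(t_{\bar n}),
\]
where $z$ is the solution starting from $\zeta$. The functional $\ell_n$ is linear and positive, and $\ell_n(1)=1$. For $n<\bar n$ we have $\ell_n(\zeta)=\ell_{n+1}(z|_{I_{n+1}})$. The following proposition is the core of the paper.

\begin{prop}\label{influence}
Assume {\rm(A1)--(A3)}. There is $C_1$, depending only on $M$, such that for all $0\le n\le\bar n$ and every nonnegative scalar history $\zeta$ on $I_n$,
\begin{equation}\label{infl}
\frac1{C_1N}\sum_i\zeta_i(t_n)\le\ell_n(\zeta)\le\frac{C_1}N\sum_i\sup_{I_n}\zeta_i .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: a set function.} We fix the following constants, which depend only on $M$:
\begin{gather*}
M_2:=4M^2e^M,\qquad B:=12e^MM_1(M_2+1),\qquad p:=\frac1{1+2B},\qquad\eta:=\frac pB,\qquad B_1:=\frac{4B}p,\\
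B_2:=2B_1^2+\frac{2M}\eta,\qquad B_3:=2M(1+2M_1)B_1(1+B_1),\qquad\delta:=\frac\eta{2B_3}.
\end{gather*}
We then take $\Gamma$ so large that, with $\Lambda:=4\Gamma/p$,
\begin{equation}\label{Gamma}
\Gamma\ge\frac{8B_1^2}{\delta^2},\qquad\Gamma\ge\frac{2M_1B_2}p,\qquad\Lambda\ge\frac1\eta,\qquad2\Lambda(1+4B)e^{-2\Gamma}\le1 .
\end{equation}
Set $\beta:=\Lambda/N$ and
\[
p_i:=\frac1{1+2B\rho_i}\ge p,\qquad\theta_i:=\frac1{1+B\rho_i}-p_i,\qquad\omega_i:=\min\{\rho_i,\eta\}.
\]
Distinguishing the cases $Bs\le1$ and $Bs>1$, one checks that
\begin{equation}\label{elem}
p_i\,\frac{Bs}{1+Bs}\ge\frac B6\min\{s,\eta\}\qquad\text{for all }s\ge\rho_i .
\end{equation}
For $s=\rho_i$ this reads $\theta_i\ge B\omega_i/6$.

Let $E(S)$ be the number of edges with at least one endpoint in $S$. Define
\[
\nu(S,S'):=\sum_{i\in S}p_i+\sum_{i\in S'}\theta_i+\frac{4B}NE(S),\qquad\Phi:=e^{\beta\nu},\qquad\varphi:=\frac{\Phi-1}{\Phi(\V,\V)-1}.
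\]
Adding one vertex to $S$ increases $\nu(S,S)$ by an amount in $[p,1+4B]$. We claim that
\begin{equation}\label{claim}
\ell_n(\zeta^{S,S'})\ge\varphi(S,S')\qquad\text{for all }S'\subset S\subset\V,\quad1\le n\le\bar n .
\end{equation}

We argue by backward induction on $n$. For $n=\bar n$ the left-hand side is $s:=|S|/N$, while
\[
\varphi(S,S')\le\frac{\Phi(S,S)}{\Phi(\V,\V)}\cdot\frac{1-1/\Phi(S,S)}{1-1/\Phi(\V,\V)}\le e^{-4\Gamma(1-s)}\min\{1,2\Lambda(1+4B)s\}.
\]
If $s\le1/2$, this is at most $s$ by \eqref{Gamma}. If $s\ge1/2$, it is at most $e^{-2(1-s)}\le s$. Now assume \eqref{claim} for $n+1$, fix $S'\subset S$, and use the notation of Lemma \ref{step}.

\medskip
\emph{Step 2: decomposition into level sets.} Enumerate $\V\setminus S$ as $i_1,i_2,\dots$ with $u$ nonincreasing, and $S$ as $j_1,j_2,\dots$ with $U$ nonincreasing. Values of $u$ and $U$ beyond the ends of these lists are taken to be zero. Define the ranks $r_{i_k}:=k/N$, $r_{j_k}:=k/N$ and the sets
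\[
S_k^+:=S\cup\{i_1,\dots,i_k\},\qquad S_k^-:=S\setminus\{j_1,\dots,j_k\}.
\]
By Lemma \ref{step}, $u_{i_1}+U_{j_1}\le1$, and on $I_{n+1}$ the solution $z$ is bounded below by the convex combination
\[
\sum_{k\ge1}(u_{i_k}-u_{i_{k+1}})\zeta^{S_k^+,S}+(1-u_{i_1}-U_{j_1})\zeta^{S,S}+\sum_{k\ge1}(U_{j_k}-U_{j_{k+1}})\zeta^{S_k^-,S_k^-}.
\]
By the induction hypothesis, it suffices to show that the same combination of the values of $\Phi$ is at least $\Phi(S,S')$. Set
\[
P_{i_k}:=\frac{\Phi(S_k^+,S)-\Phi(S_{k-1}^+,S)}{\beta\,\Phi(S,S)},\qquad
Q_{j_k}:=\frac{\Phi(S_{k-1}^-,S_{k-1}^-)-\Phi(S_k^-,S_k^-)}{\beta\,\Phi(S,S)}.
\]
These numbers are positive, and $\sum_jQ_j\le1/\beta$. Let $\Theta:=\sum_{j\in\Delta}\theta_j$. After a summation by parts, the required inequality becomes
\[
1+\beta\sum_{i\notin S}P_iu_i-\beta\sum_{j\in S}Q_jU_j\ge e^{-\beta\Theta}.
\]
The left-hand side is at least $e^{-M}$, so we may assume $\beta\Theta\le M$. Then $e^{-\beta\Theta}\le1-e^{-M}\beta\Theta$. Since $e^{-M}\theta_j\ge M_2\omega_j$, it remains to prove
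\begin{equation}\label{goal}
\sum_{j\in S}Q_jU_j\le\sum_{i\notin S}P_iu_i+M_2\sum_{j\in\Delta}\omega_j .
\end{equation}

\medskip
\emph{Step 3: bounds for $P$ and $Q$.} For $i=i_k$ and $j=j_k$, let
\[
m_i:=\nu(S_k^+,S)-\nu(S_{k-1}^+,S),\qquad m_j:=\nu(S_{k-1}^-,S_{k-1}^-)-\nu(S_k^-,S_k^-).
\]
Then $m_i\ge p_i\ge p$ and $m_j\ge p$. The vertex $i$ has at least $N(\rho_i-\eps_i-r_i)$ neighbors outside $S_{k-1}^+$. The vertex $j$ has at most $N(\eps_j+r_j)$ neighbors outside $S_{k-1}^-$. Using $pB_1=4B$ and $p_i\ge1-2B\rho_i$, we find
\begin{gather*}
m_i\big(1+B_1(\eps_i+r_i)\big)\ge m_i+4B(\eps_i+r_i)\ge p_i+4B\rho_i\ge1+B\rho_i,\\
m_j\le\frac1{1+B\rho_j}+4B(\eps_j+r_j)\le\frac{1+B_1(\eps_j+r_j)}{1+B\rho_j}.
\end{gather*}
For $s\ge0$ we have $e^s-1\ge s(1+s/2)$ and $1-e^{-s}\le s/(1+s/2)$. Moreover,
\[
e^{\beta p(k-1)}(1+\beta p/2)\ge1+\beta pk/2=1+2\Gamma k/N .
\]
Therefore $P_i\ge m_i(1+2\Gamma r_i)$ and $Q_j\le m_j/(1+2\Gamma r_j)$.

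Define $\tilde P_i:=m_i(1+\Gamma r_i)$ and, for every vertex $k$,
\begin{equation}\label{g}
g_k:=\frac{(1+B\rho_k)(1+\Gamma r_k)}{1+B_1(\eps_k+r_k)}\ge\frac{1+B\rho_k}{1+B_1\eps_k},
\end{equation}
where the inequality uses $\Gamma\ge B_1$. We have proved that
\begin{equation}\label{PQ}
P_i\ge\tilde P_i+p\Gamma r_i,\qquad\tilde P_i\ge\max\{p_i,g_i\},\qquad Q_j\le\frac1{g_j}\le1+B_1\eps_j .
\end{equation}

\medskip
\emph{Step 4: reduction to a sum over the cut.} The $N\eps_j$ neighbors of $j\in S$ that lie outside $S$ have distinct ranks. Their ranks therefore add up to at least $N\eps_j^2/2$. By \eqref{G}, \eqref{Gamma} and \eqref{PQ},
\begin{equation}\label{gain}
\sum_{i\notin S}P_iu_i\ge\cut G_{ij}\tilde P_i+\frac{p\Gamma}{M_1N}\cut r_i\ge\cut G_{ij}\tilde P_i+B_2\sum_{j\in S}\eps_j^2 .
\end{equation}

Next we estimate the left-hand side of \eqref{goal}. If $B_1\eps_j>1$, then $Q_jU_j\le1+B_1\eps_j\le2B_1^2\eps_j^2$. For the remaining $j\in S$ we have $Q_j\le2$, and we apply \eqref{U}. Its second term is controlled by
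\[
\sum_{j\in S}\min\{Q_j,2\}Z_{jl}\le Me^M\min\{2\rho_l,1/\Lambda\}\le2Me^M\omega_l ,
\]
where we used $\sum_jQ_j\le N/\Lambda$. Its first term is controlled by \eqref{G} if $j\in S'$. If $j\in\Delta$, we use instead
\[
Q_j\sum_{i\notin S}A^n_{ji}\le2M\eps_j\le2M(\omega_j+\eps_j^2/\eta).
\]
Since $\sum_{l\in S}\eps_l\omega_l=\frac1N\cut\omega_j$, these bounds add up to
\begin{equation}\label{loss}
\sum_{j\in S}Q_jU_j\le\cut G_{ij}(1+M_1s_{ij})Q_j+\frac{M_2}N\cut\omega_j+M_2\sum_{j\in\Delta}\omega_j+B_2\sum_{j\in S}\eps_j^2 .
\end{equation}
In view of \eqref{gain} and \eqref{loss}, inequality \eqref{goal} follows from
\begin{equation}\label{goal2}
\cut Y_{ij}\ge M_2\cut\min\{s_{ij},\eta\},\qquad Y_{ij}:=NG_{ij}\big(\tilde P_i-(1+M_1s_{ij})Q_j\big).
\end{equation}

\medskip
\emph{Step 5: good and bad edges.} Let $(i,j)$ be a cut edge. For any number $Q\le\tilde P_i/(1+Bs_{ij})$, the inequalities $B\ge2M_1$, $\tilde P_i\ge p_i$ and \eqref{elem} give
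\begin{equation}\label{edge}
NG_{ij}\big(\tilde P_i-(1+M_1s_{ij})Q\big)\ge\frac{p_i}{2M_1}\,\frac{Bs_{ij}}{1+Bs_{ij}}\ge(M_2+1)\min\{s_{ij},\eta\}.
\end{equation}
Put $\eps_{ij}:=\max\{\eps_i,\eps_j\}$ and $r:=r_i+r_j\le1$. We call the edge \emph{good} if $r\ge\delta\eps_{ij}$, and \emph{bad} otherwise.

For a good edge, \eqref{Gamma} yields
\[
\big(1+B_1(\eps_i+r_i)\big)\big(1+B_1(\eps_j+r_j)\big)\le\Big(1+\frac{2B_1r}\delta\Big)^2\le1+\Gamma r\le(1+\Gamma r_i)(1+\Gamma r_j).
\]
Hence $\tilde P_i/Q_j\ge g_ig_j\ge1+Bs_{ij}$. By \eqref{edge}, $Y_{ij}\ge(M_2+1)\min\{s_{ij},\eta\}$.

For a bad edge, \eqref{g} and \eqref{PQ} show that \eqref{edge} applies to $Q:=Q_j/(1+B_1\eps_{ij})^2$. Since $Q_j-Q\le2B_1(1+B_1)\eps_{ij}$, we get
\[
Y_{ij}\ge(M_2+1)\min\{s_{ij},\eta\}-B_3\eps_{ij}.
\]
Assign each bad edge to an endpoint $k$ with $\eps_k=\eps_{ij}$. The other endpoint then has rank less than $\delta\eps_k$. Thus at most $\delta N\eps_k$ edges are assigned to $k$, and
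\[
B_3\sum_{\rm bad}\eps_{ij}\le B_3\delta\sum_kN\eps_k^2=B_3\delta\cut(\eps_i+\eps_j)\le\frac\eta2\cut s_{ij}\le\cut\min\{s_{ij},\eta\}.
\]
This proves \eqref{goal2} and completes the induction.

\medskip
\emph{Step 6: conclusion.} For $n\ge1$, \eqref{claim} gives
\[
\ell_n(\zeta^{\{i\},\emptyset})\ge\frac{\Lambda p\,e^{-\Lambda(1+4B)}}N,\qquad
\ell_n\big(1-\zeta^{\V\setminus\{i\},\V\setminus\{i\}}\big)\le\frac{1-e^{-\beta(1+4B)}}{1-1/\Phi(\V,\V)}\le\frac{2\Lambda(1+4B)}N .
\]
Linearity and positivity now give \eqref{infl}. For $n=0$, \eqref{duh} gives $z_i(t_1)\ge e^{-M}\zeta_i(0)$, and \eqref{gron} gives $\sup_{[-\tau,t_1]}z\le e^W\sup_{I_0}\zeta$ componentwise. So this case follows from the case $n=1$, after multiplying $C_1$ by $e^M$.
\end{proof}

\subsection{Consensus estimate}

By Lemma \ref{reduce}, Theorem \ref{main} is a consequence of the following linear statement.

\begin{prop}\label{linear}
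Let $\G$ be undirected and connected, and assume {\rm(A1)--(A3)}. Then \eqref{decay} and \eqref{pi} hold for every $\R^d$-valued solution of \eqref{lin} with continuous initial data. The constants depend only on $M$ and $h$.
\end{prop}

\begin{proof}
In this proof $c,C>0$ depend only on $M$. Fix $\bar n$, let $\bar z:=\frac1N\sum_iz_i(t_{\bar n})$, and set
\begin{gather*}
\mathcal F_n:=\ell_n\big(|z-\bar z|^2\big),\qquad
\mathcal D_i(t):=\sum_ja_{ij}(t)|z_j(t-\tau_{ij}(t))-z_i(t)|^2,\\
\mathcal D^n:=\frac1N\sum_i\int_{t_n}^{t_{n+1}}\mathcal D_i .
\end{gather*}
Since $\ell_n(z)=\bar z$, we have $\mathcal F_n=\min_y\ell_n(|z-y|^2)$. In particular, $\mathcal F_0\le C_1V_0$.

The functions $|z_i-\bar z|^2$ solve \eqref{lin} with the forcing $-\mathcal D_i$. Let $w$ be the unforced solution with the same history on $I_n$. Then $w_i-|z_i-\bar z|^2$ is nonnegative, and at time $t_{n+1}$ it is at least $e^{-M}\int_{t_n}^{t_{n+1}}\mathcal D_i$. The lower bound in \eqref{infl} gives
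\begin{equation}\label{diss}
\mathcal F_n-\mathcal F_{n+1}=\ell_{n+1}\big(w-|z-\bar z|^2\big)\ge c\,\mathcal D^n,\qquad0\le n<\bar n .
\end{equation}

Let $1\le n<\bar n$ and $o_i:=\int_{t_{n-1}}^{t_{n+1}}|\dot z_i|$. Since $|\dot z_i|^2\le k_i\mathcal D_i$, we have
\[
\frac1N\sum_io_i^2\le2M(\mathcal D^{n-1}+\mathcal D^n).
\]
For $t\in[t_n,t_{n+1}]$,
\[
|z_i(t_{n+1})-z_j(t_{n+1})|\le|z_j(t-\tau_{ij}(t))-z_i(t)|+o_i+o_j .
\]
We square this inequality, multiply by $a_{ij}(t)$, integrate and sum. By (A1) and (A2),
\[
\frac1{N^2}\sum_{i,j}\chi_{ij}|z_i(t_{n+1})-z_j(t_{n+1})|^2\le C(\mathcal D^{n-1}+\mathcal D^n).
\]
Let $y$ be the mean of the $z_i(t_{n+1})$. The upper bound in \eqref{infl}, together with \eqref{poinc}, \eqref{diss} and $\lambda\le1$, gives
\[
\mathcal F_{n+1}\le\frac{2C_1}N\sum_i\big(|z_i(t_{n+1})-y|^2+o_i^2\big)\le\frac C\lambda(\mathcal F_{n-1}-\mathcal F_{n+1}).
\]
Hence $\mathcal F_n\le Ce^{-2c\lambda n}V_0$. Using \eqref{infl} and \eqref{diss} once more, we get
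\begin{equation}\label{L2}
\frac1N\sum_i\max_{[t_n,t_{n+1}]}|z_i-\bar z|^2\le C(\mathcal F_n+\mathcal D^n)\le Ce^{-2c\lambda n}V_0,\qquad0\le n<\bar n .
\end{equation}
Thus the means at the times $t_n$ form a Cauchy sequence. Let $z_\infty$ be its limit. Letting $\bar n\to\infty$, we obtain \eqref{L2} with $z_\infty$ in place of $\bar z$, which is the first estimate in \eqref{decay}.

Now let $e_i:=|z_i-z_\infty|\le D_0$. By \eqref{duh}, \eqref{L2} and the Cauchy--Schwarz inequality, for $n\ge1$ and $t\in[t_n,t_{n+1}]$,
\[
e_i(t)\le e^{-\int_{t_n}^tk_i}e_i(t_n)+C\sqrt{\rho_i}\,e^{-c\lambda n}D_0 .
\]
By (A2), $\int_{t_n}^{t_{n+1}}k_i\ge\rho_i/M$. Since $\lambda\le2\rho_i$, we may decrease $c$ so that $c\lambda\le\rho_i/(2M)$. Summing a geometric series gives $e_i(t)\le C\rho_i^{-1/2}e^{-c\lambda n}D_0$, and the second estimate in \eqref{decay} follows.

Finally, with the coefficients fixed, $\zeta\mapsto z_\infty$ is a positive linear functional on continuous scalar histories, and it satisfies the bounds \eqref{infl}. The Riesz representation theorem yields \eqref{pi}.
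\end{proof}

\section{Sharpness of the assumptions and directed graphs}\label{sharp}

We first show that the coupling $1/(N-1)$ is critical. Taking $\psi\equiv K$ with $K$ large amounts to strengthening the coupling. On a path without delays and failures, the relaxation time is then of order $N^3/K$.

\begin{prop}\label{slow}
Let $\G$ be the path with $N=2n\ge4$ vertices, $\psi\equiv K$ and $\tau_{ij}\equiv\tau$. There are weights $\alpha_{ij}=\alpha_{ji}$ satisfying {\bf(PE)} with $T=2\tau$ and $\tilde\alpha=\tau/3$, and scalar initial data with $D_0=1$, such that
\[
d(t)\ge1-2e^{-K\tau/9}\Big(3+K\tau+\frac{K^3\tau^2}{N^3}\,t\Big),\qquad t\ge0 .
\]
\end{prop}

So, for large $K\tau$, the time needed to halve the diameter exceeds $N^3/K$ by a factor at least of order $e^{K\tau/9}/(K\tau)^2$. For fixed $\tau$, this factor is unbounded whenever $K=K_N\to\infty$. It is exponential in $N$ when $K=N-1$.

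\begin{proof}
Label the vertices $-n,\dots,-1,1,\dots,n$. Give index $0$ to the edge $\{-1,1\}$, and index $k$ to the edges $\{k,k+1\}$ and $\{-k,-k-1\}$. Let $J_m:=[2m\tau/3,(2m+1)\tau/3]$ for $m\ge0$. An edge of index $k$ has weight $1$ on the intervals $J_m$ with $m\equiv k\pmod3$, and weight $0$ at all other times. Take constant initial data $x_k=1$ and $x_{-k}=0$ for $k\ge1$. By symmetry, $y_k:=1-x_k=x_{-k}$. We also write $y_0:=1-x_{-1}\le1$.

Set $\varrho:=e^{-K\tau/(3(N-1))}$ and $a:=1-\varrho$. Call a value of $y_k$ \emph{settled} if it is the initial value or the value at the end of some $J_m$ with $m\equiv k$. The agent $k$ moves only during the intervals with $m\equiv k-1$ or $m\equiv k$, and only then do its neighbors listen to it. For $t\in J_m$, the time $t-\tau$ lies between $J_{m-2}$ and $J_{m-1}$, or in $[-\tau,0]$. Hence the neighbors always receive settled values.

For $1\le k<n$, consecutive settled values are therefore related by
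\[
y_k^{\rm new}=\varrho^2y_k+\varrho a\,y_{k-1}+a\,y_{k+1},
\]
where the values on the right with positive index were settled earlier. The only exception is a value settled at the end of $J_0$, which is zero. For the last agent, $y_n^{\rm new}=\varrho y_n+ay_{n-1}$.

The numbers $b_k:=\varrho^k+ka\varrho^{n-1}$ satisfy $b_0=1$, $b_n=b_{n-1}$ and
\[
\varrho^2b_k+\varrho a\,b_{k-1}+a\,b_{k+1}=b_k+a^3\varrho^{n-1}.
\]
By induction, a value of $y_k$ settled at the end of $J_m$ is at most $b_k+(m+1)a^3\varrho^{n-1}$. Since $y_n$ is monotone between consecutive settled values,
\[
y_n(t)\le\varrho^{n-1}\Big(1+na+a^3\Big(2+\frac{3t}{2\tau}\Big)\Big).
\]
We conclude using $d\ge1-2y_n$, $\varrho^{n-1}\le e^{-K\tau/9}$ and $a\le K\tau/(2N)$.
\end{proof}

\begin{oss}
The tolerance in {\bf(R)} cannot be multiplied by an unbounded factor either. On the same path, without delay, let each agent give weight $1$ to its outer neighbor and weight $\varrho=1-a\ge1/2$ to its inner neighbor. With $b_k$ defined as above, $b_k+\frac K{N-1}a^2\varrho^{n-1}t$ is a supersolution for $y_k$. For $a=\vartheta/N$ with $\vartheta$ large, the slowdown is thus at least of order $e^{\vartheta/4}/\vartheta^2$.
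\end{oss}

We now return to arbitrary digraphs, failures and influence functions, and ask when the consensus estimate is uniform in $N$. Define
\[
\kappa(\G):=\frac1N\min_{S_1,S_2}\ \max_{l=1,2}\ \max_{i\in S_l}|\mathcal N_i\setminus S_l|,
\]
where $S_1,S_2$ range over disjoint nonempty subsets of $\V$. The integer $N\kappa(\G)$ is the robustness of $\G$, which was introduced in the study of consensus with malicious agents \cite{LZKS}.

\begin{thm}\label{robust}
Let $\G$ be any digraph and assume {\bf(PE)}.
\begin{itemize}
\item[(a)] If $\kappa(\G)\ge\kappa>0$, every solution of \eqref{HK} satisfies $d(t)\le Ce^{-ct}D_0$, with $c,C>0$ depending only on $\kappa,\psi,C_0,\tau,T,\tilde\alpha$.
\item[(b)] For any delays and weights, there are initial data with $C_0=D_0=1$ such that $d(t)\ge1-4K\kappa(\G)t$.
\end{itemize}
Hence such an exponential estimate holds uniformly on a family of digraphs if and only if $\inf\kappa(\G)>0$ on that family.
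\end{thm}

\begin{proof}
(a) As in Lemma \ref{reduce}, (A1) holds with $M=\max\{1,2Kh\}$. The integrals in (A2) are at least $m\chi_{ij}/N$, where $m:=\min\{1,\tilde\alpha\psi_0\}$. Put
\[
\sigma:=\kappa me^{-2M}/2,\qquad q:=\lfloor2/\kappa\rfloor+2 .
\]
Let $z$ be a scalar solution of \eqref{lin} with values in $[0,1]$. Set $S_1^0:=\{i:z_i(0)<1/2\}$, $S_2^0:=\V\setminus S_1^0$, and
\[
S_l^{k+1}:=\{i\in S_l^k:|\mathcal N_i\setminus S_l^k|<\kappa N/2\}.
\]
By \eqref{duh} and induction, $z_i(t_k)\ge\sigma^k/2$ for $i\notin S_1^k$, and $1-z_i(t_k)\ge\sigma^k/2$ for $i\notin S_2^k$.

For some $k\le q-2$, fewer than $\kappa N/2$ vertices are removed in passing from $k$ to $k+1$. Then each vertex of $S_l^{k+1}$ has fewer than $\kappa N$ neighbors outside $S_l^{k+1}$, for $l=1,2$. By the definition of $\kappa(\G)$, one of these two sets is empty. Thus on $I_q$ either all $z_i\ge\sigma^q/2$ or all $z_i\le1-\sigma^q/2$.

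We apply this to the normalized projections of $x$ on all directions, and repeat the argument on later intervals. The diameter $D_n$ of the set of all opinions on $I_{nq}$ then satisfies
\begin{equation}\label{contr}
D_{n+1}\le(1-\sigma^q/2)D_n ,
\end{equation}
which proves (a).

(b) Let $S_1,S_2$ attain the minimum and let $e$ be a unit vector. Take the initial opinions equal to $e$ on $S_1$ and to $0$ elsewhere, and put $z_i:=\langle x_i,e\rangle\in[0,1]$. For $i\in S_2$,
\[
\dot z_i\le\sum_{j\in S_2}a_{ij}\big(z_j(t-\tau_{ij}(t))-z_i\big)+2K\kappa(\G).
\]
By comparison, $z_i(t)\le2K\kappa(\G)t$ on $S_2$. The same bound holds for $1-z_i$ on $S_1$.
\end{proof}

\section{The second-order alignment model}\label{second}

We finally consider the Cucker--Smale system
\begin{equation}\label{CS}
\dot x_i=v_i,\qquad
\dot v_i=\frac1{N-1}\sum_j\chi_{ij}\alpha_{ij}(t)\,\tilde\psi\big(|x_i(t)-x_j(t-\tilde\tau_{ij}(t))|\big)\big(v_j(t-\tau_{ij}(t))-v_i(t)\big).
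\end{equation}
Here $\tilde\psi$ is positive, bounded and continuous, and $\tau_{ij},\tilde\tau_{ij}$ are measurable with values in $[0,\tau]$. The model of \cite{CCP} corresponds to $\tilde\tau_{ij}=\tau_{ij}$. The initial data are continuous on $[-\tau,0]$. Let $d_X$ and $d_V$ be the position and velocity diameters, and let $F_0$ be the diameter of the set of all initial velocities. Set
\[
R_0:=\max_i\max_{r,s\in[-\tau,0]}|x_i(r)-x_i(s)|+\tau\max_i\max_{s\in[-\tau,0]}|v_i(s)| .
\]
The velocities stay in the convex hull of their initial values. Therefore
\begin{equation}\label{dist}
|x_i(t)-x_j(t-\tilde\tau_{ij}(t))|\le|x_i(0)-x_j(0)|+R_0+\int_0^td_V .
\end{equation}

\begin{thm}\label{flock}
Assume {\bf(PE)}.
\begin{itemize}
\item[(a)] Let $\G$ be undirected and connected. Suppose either that $\alpha_{ij}=\alpha_{ji}$ and $\tilde\tau_{ij}\equiv0$, or that condition (ii) of Theorem \ref{main} holds. Let $R\ge R_0+\max_{\chi_{ij}=1}|x_i(0)-x_j(0)|$. There are $c_0,c,C>0$, depending only on $\tilde\psi,R,\tau,T,\tilde\alpha$ and, in the second case, on $\rho_*$, such that the condition
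\begin{equation}\label{small}
F_0\le\frac{c_0\lambda}{\log(e/\lambda)}
\end{equation}
implies, for all $t\ge0$,
\[
d_V(t)\le\frac C{\sqrt\lambda}\,e^{-c\lambda t}F_0,\qquad d_X(t)\le d_X(0)+C\,\frac{\log(e/\lambda)}\lambda\,F_0 .
\]
If $\inf\tilde\psi>0$, condition \eqref{small} is not needed.
\item[(b)] Let $\G$ be a digraph with $\kappa(\G)\ge\kappa>0$, and let $q:=\lfloor2/\kappa\rfloor+2$. Assume that $\phi(r):=\min_{[0,r]}\tilde\psi$ satisfies $\int_0^\infty\phi^q=\infty$. Then every solution satisfies $d_X(t)\le C$ and $d_V(t)\le Ce^{-ct}F_0$ for $t\ge0$. The constants depend only on $\kappa,\tilde\psi,\tau,T,\tilde\alpha$ and on upper bounds for $d_X(0)$, $R_0$ and $F_0$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $a_{ij}(t)$ be the coefficients of \eqref{CS} along the given solution, with $\tilde\psi(r)$ replaced by $\tilde\psi(\min\{r,R+1\})$. They satisfy (A1) and (A2). They also satisfy (A3), either by symmetry or as in Lemma \ref{reduce}. Let $z$ be the solution of \eqref{lin} whose history is given by the initial velocities. By Proposition \ref{linear}, its diameter is at most
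\[
F_0\min\{1,C\lambda^{-1/2}e^{-c\lambda t}\}.
\]
The integral of this function over $[0,\infty)$ is at most $C'F_0\lambda^{-1}\log(e/\lambda)$. Under \eqref{small}, this is at most $1/2$ if $c_0$ is small.

By uniqueness, $v=z$ as long as the left-hand side of \eqref{dist} is at most $R+1$ on all edges. By \eqref{dist}, this is the case as long as $\int_0^td_V\le1$. During that time $\int_0^td_V\le1/2$, so by continuity $v=z$ for all times. Both estimates follow. If $\inf\tilde\psi>0$, no truncation is necessary.

(b) Let $F_n$ be the diameter of the set of all velocities on $I_{nq}$. Put $X_0:=d_X(0)+R_0$ and $X_{n+1}:=X_n+qhF_n$. By \eqref{dist}, the values of $\tilde\psi$ in \eqref{CS} are at least $\phi(X_{n+1})$ up to time $t_{(n+1)q}$. Hence the proof of \eqref{contr} gives
\[
F_n-F_{n+1}\ge c\,\phi(X_{n+1})^qF_n\ge\frac c{qh}\int_{X_{n+1}}^{X_{n+2}}\phi^q .
\]
Summing over $n$ and using $\int_0^\infty\phi^q=\infty$, we obtain $\sup_nX_n\le C$. The first inequality then gives exponential decay of $F_n$.
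\end{proof}

\begin{oss}
Part (a) allows influence functions of arbitrarily short range, at the price of \eqref{small}. On sparse graphs it requires the weights to depend on the current positions. The reason is that, in a flock with velocity $v$, delayed positions produce the weights $\tilde\psi(|x_i-x_j+\tilde\tau_{ij}v|)$, which in general violate (A3). Part (b) holds for all initial data, but its exponent $q$ may be larger than the exponent $\gamma$ of \cite{CCP}. What it gains is uniformity in $N$.
\end{oss}

\end{document}
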